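# Proper agnostic learning of polynomial threshold functions via second-order optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial threshold functions (PTFs) of degree $k$ can be learned agnostically under Gaussian marginals in time $n^{\tilde O(k^2/\varepsilon^2)}$, but the resulting hypothesis has degree much larger than $k$. Efficient *proper* learners with error $\mathrm{opt}+\varepsilon$ are known for halfspaces (Diakonikolas et al., 2021) and for functions of a few halfspaces (Tikhonov and Vasilyan, 2026). Both use that the target depends on few directions, which fails already for $k=2$. We give a proper agnostic learner for PTFs of every degree. For fixed $k$, it runs in time $n^{\tilde O(k^2/\varepsilon^2)}+2^{\mathrm{poly}(1/\varepsilon)}$, where the exponent of $n$ matches the statistical query lower bound up to a logarithmic factor. The method also handles Boolean functions of several PTFs, and PTFs under the uniform distribution on the hypercube. Our proof uses second-order optimality conditions to locate a near-optimal polynomial in an explicit subspace whose dimension does not depend on $n$.

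## 1 Introduction

In the *agnostic* model of [KSS94], a learner sees independent examples $(x,y)$ from a distribution on $\mathcal X\times\{\pm1\}$ whose labels may be arbitrary. It competes with a concept class $\mathcal C$: with high probability (for us, $0.99$), its hypothesis $\hat f$ must satisfy
$$\mathbb P[\hat f(x)\ne y]\le \mathrm{opt}+\varepsilon,\qquad \mathrm{opt}:=\inf_{f\in\mathcal C}\mathbb P[f(x)\ne y].$$
The learner is *proper* if $\hat f\in\mathcal C$. A proper learner thus finds an almost best model of the prescribed form.

We study *polynomial threshold functions* (PTFs) of degree $k$. These are the functions $\mathrm{sign}(p(x))$ with $p$ in $\mathcal P_k$, the space of $n$-variate polynomials of degree at most $k$. Halfspaces are the case $k=1$.

#### Polynomial regression is improper

Under arbitrary marginals, finding a PTF that noticeably beats random guessing is hard even when $\mathrm{opt}$ is tiny, assuming the Unique Games Conjecture [DOSW11]. We therefore take $x$ to be standard Gaussian, or uniform on $\{\pm1\}^n$.

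In the Gaussian case, $L_1$-polynomial regression [KKMS08] learns degree-$k$ PTFs in time $n^{\tilde O(k^2/\varepsilon^2)}$ [Kan11, PSW26]. Its output is a PTF of degree $\tilde O(k^2/\varepsilon^2)$. To compete with quadratic classifiers, which have $O(n^2)$ coefficients, it produces a classifier with $n^{\tilde O(1/\varepsilon^2)}$ coefficients. The algorithm of [DKS18] does return a PTF of degree $k$, but only guarantees error $\mathrm{opt}^{\Omega(1/k)}+\varepsilon$.

#### Proper learning by dimension reduction

The first efficient proper learner for Gaussian halfspaces with error $\mathrm{opt}+\varepsilon$ is due to [DKKTZ21]. It fits a polynomial to the labels, finds the $\mathrm{poly}(1/\varepsilon)$ directions along which this polynomial varies most, and searches exhaustively in their span. Recently, [TV26] obtained a proper learner for Boolean functions of $m$ halfspaces, with running time $n^{\tilde O(m^2/\varepsilon^2)}+2^{\mathrm{poly}(m/\varepsilon)}$. It also reduces the problem to a small subspace of $\mathbb R^n$.

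#### Beyond low-dimensional concepts

No such subspace exists for $k\ge2$. If $y=\mathrm{sign}(|x|^2-n)$, then $\mathrm{opt}=0$, while every function of $o(n)$ linear forms has error $1/2-o(1)$. This leaves open whether PTFs admit a proper agnostic learner that runs in polynomial time for fixed $k$ and $\varepsilon$. To our knowledge, none was known even for $k=2$.

We show that they do, with essentially the same dependence on $n$ as the best improper learner. We reduce the dimension of the *space of polynomials*, while the hypothesis may still depend on all $n$ variables. The same approach works on the hypercube, where we know of no earlier result of this kind even for halfspaces. Table 1 summarizes the bounds.

| concept class | marginal | proper (previous) | proper (this work) |
|---|---|---|---|
| functions of $m$ halfspaces | Gaussian | $n^{\tilde O(m^2/\varepsilon^2)}$ [TV26] | $n^{\tilde O(m^2/\varepsilon^2)}$ |
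| degree-$k$ PTFs, $k\ge2$ | Gaussian | $2^{\tilde O(n^k)}$ | $n^{\tilde O(k^2/\varepsilon^2)}$ |
| functions of $m$ such PTFs | Gaussian | $2^{\tilde O(n^k)}$ | $n^{\tilde O(m^2k^2/\varepsilon^2)}$ |
| degree-$k$ PTFs, $k\ge1$ | hypercube | $2^{\tilde O(n^k)}$ | $n^{\tilde O_k(1/\varepsilon^2)}$ |

*Table 1: Time needed to reach error $\mathrm{opt}+\varepsilon$, as a function of $n$ for fixed $k,m,\varepsilon$. The exponential bounds come from exhaustive search.*

### 1.1 Main results

Throughout, $n\ge2$, $0<\varepsilon\le1/4$ and $\mathrm{sign}(0)=1$. For $F:\{\pm1\}^m\to\{\pm1\}$ and $p=(p_1,\dots,p_m)\in\mathcal P_k^m$, write
$$F_p(x):=F(\mathrm{sign}\,p_1(x),\dots,\mathrm{sign}\,p_m(x)).$$
Taking $F$ to be the identity gives PTFs, and taking $F=\mathrm{AND}$ gives their intersections. We measure time in arithmetic operations, and count an eigendecomposition as a polynomial-time step.

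**Theorem 1.1.** *For every $F:\{\pm1\}^m\to\{\pm1\}$ and $k\ge1$, the class $\{F_p:p\in\mathcal P_k^m\}$ has a proper agnostic learner under the standard Gaussian distribution with time and sample complexity*
$$n^{O(m^2k^2\log(1/\varepsilon)/\varepsilon^2)}+\exp\big((mk/\varepsilon)^{O(k^3)}\big).$$

The main step is the following dimension reduction, in which $g$ serves as a polynomial surrogate for the labels. Norms and inner products refer to the Gaussian distribution.

**Proposition 1.2.** *Let $d\ge k$ and $g\in\mathcal P_d$ with $\|g\|_2\le2$. For some $D=(dm/\varepsilon)^{O(k^3)}$, one can compute in time $n^{O(d)}+Dn^{O(k)}$ at most $D$ polynomials whose span $V\subseteq\mathcal P_k$ has the following property. For every $F$ and every $p^*\in\mathcal P_k^m$, there is a $v\in V^m$ with*
$$\langle g,F_v\rangle\ge\langle g,F_{p^*}\rangle-5\varepsilon.$$

A discrete version of this reduction gives our second result.

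**Theorem 1.3.** *For every $k$ and $\varepsilon$, degree-$k$ PTFs have a proper agnostic learner under the uniform distribution on $\{\pm1\}^n$ with time and sample complexity $n^{O(d)}+C(k,\varepsilon)$, where $d=\varepsilon^{-2}\log(1/\varepsilon)^{O_k(1)}$. For halfspaces, one can take*
$$d=O(\log(1/\varepsilon)/\varepsilon^2),\qquad C(1,\varepsilon)=\exp\big((1/\varepsilon)^{O(\log^2(1/\varepsilon))}\big).$$

With the sensitivity bound of the recent preprint [Ope26], the exponent improves to $d=O(k^2\log(1/\varepsilon)/\varepsilon^2)$ for every $k$.

#### Lower bounds and limitations

In the statistical query model, agnostically learning Gaussian PTFs of degree $k$ has complexity $n^{\Omega(k^2/\varepsilon^2)}$ for large $n$, even for improper learners [DKPZ21]. For $m=1$, the exponent in Theorem 1.1 matches this bound up to a factor $O(\log(1/\varepsilon))$. We make no optimality claim for the additive terms. The one in Theorem 1.1 is doubly exponential in $\mathrm{poly}(k)$, and $C(k,\varepsilon)$ inherits the very fast growth of the bounds in [DK19].

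### Outline

Section 2 collects preliminaries. We prove Proposition 1.2 and Theorem 1.1 in Section 3, and Theorem 1.3 in Section 4. Section 5 relates our argument to earlier ones. Two technical lemmas are proved in Appendix A.

## 2 Hermite analysis and derivative tensors

Until Section 4, $x$ is a standard Gaussian vector in $\mathbb R^n$. We refer to [O'D14] for background.

### 2.1 Hermite analysis and the noise operator

Let $(H_\alpha)$ be the orthonormal Hermite polynomials. We call the span of those with $|\alpha|=\ell$ *level $\ell$*. On level $\ell$, the *number operator* $N$ acts as multiplication by $\ell$, and the *noise operator* $T_\rho$ as multiplication by $\rho^\ell$. Equivalently, $T_\rho f(x)=\mathbb E[f(x')\mid x]$, where $x'$ is $\rho$-correlated with $x$. We write $\Pi_d$ for the orthogonal projection onto $\mathcal P_d$.

**Lemma 2.1** ([PSW26]; [FKV20] for the hypercube). *For $\rho\in[0,1]$, every $\{\pm1\}$-valued $f$, and every $u\in L_2$,*
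$$\|f-T_\rho f\|_1=2\,\mathbb P[f(x)\ne f(x')],\qquad \|T_\rho u-\Pi_dT_\rho u\|_2\le\rho^{d+1}\|u\|_2.$$

**Lemma 2.2.** *Let $p\in\mathcal P_k$ with $\|p\|_2=1$. Then:*

a) [Kan11] $\ \mathbb P[\mathrm{sign}\,p(x)\ne\mathrm{sign}\,p(x')]\le\frac k\pi\arccos\rho\le\frac k2\sqrt{1-\rho}$.

b) [CW01] $\ \mathbb P[|p(x)|\le t]\le C_0kt^{1/k}$ *for all $t>0$, where $C_0\ge1$ is an absolute constant.*

### 2.2 Derivative tensors

A tensor of order $j$ is an element of $(\mathbb R^n)^{\otimes j}$, and $|\cdot|$ is its Euclidean norm. For a random tensor $X$, put $\|X\|_2^2:=\mathbb E|X|^2$. The symmetric tensor $\nabla^jf$ has entries $\partial_{i_1}\cdots\partial_{i_j}f$, and $\nabla^0f=f$.

A fixed tensor $q$ of order $j$ defines the differential operator
$$A_qf:=\langle q,\nabla^jf\rangle .$$
It maps level $\ell$ to level $\ell-j$, so its adjoint $A_q^*$ raises levels by $j$. In particular,
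$$A_qN=(N+j)A_q,\qquad A_q\mathcal P_k\subseteq\mathcal P_k,\qquad A_q^*A_q\mathcal P_k\subseteq\mathcal P_k.\tag{1}$$

For $f$ in level $\ell$, we have $\|\nabla^jf\|_2^2=\ell(\ell-1)\cdots(\ell-j+1)\|f\|_2^2$. Hence
$$\|\nabla^jf\|_2\le d^{j/2}\|f\|_2\qquad(f\in\mathcal P_d).\tag{2}$$
Moreover, the map $f\mapsto\mathbb E[\nabla^jf]/\sqrt{j!}$ is an isometry on level $j$ and vanishes on all other levels. Let $\Theta_j$ be its adjoint. Then $\Theta_j$ is a contraction, it is unchanged by permuting the positions of its argument, and
$$p=\sum_{j=0}^k\frac1{\sqrt{j!}}\,\Theta_j\big(\mathbb E[\nabla^jp]\big)\qquad(p\in\mathcal P_k).\tag{3}$$
Explicitly, $\sqrt{j!}\,\Theta_j(e_{i_1}\otimes\cdots\otimes e_{i_j})$ is the monic Hermite polynomial with leading term $x_{i_1}\cdots x_{i_j}$.

We also need a bound on products whose dependence on the largest degree is polynomial.

**Lemma 2.3** (see Appendix A.1). *Let $d,l\ge1$. Let $X_0$ be a tensor with entries in $\mathcal P_d$, and let $X_1,\dots,X_l$ be tensors with entries in $\mathcal P_k$. Then*
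$$\big\||X_0|\cdots|X_l|\big\|_2\le e\,\|X_0\|_2\prod_{s=1}^l(4ld)^{k/2}\|X_s\|_2.$$

## 3 Proof of Theorem 1.1

We first build the subspace $V$ from the derivatives of $g$. We then show that any maximizer of a smoothed and penalized correlation with $g$ lies close to $V$. This gives Proposition 1.2, from which the algorithm follows.

In Sections 3.1–3.3, fix $d\ge k$ and $g\in\mathcal P_d$ with $\|g\|_2\le2$. The parameters $\tau,\lambda\in(0,1]$ are chosen in Section 3.3.

### 3.1 The subspace

For $1\le r\le k$, view $\nabla^rg$ as a vector of length $n^r$ and let
$$M_r:=\mathbb E\big[\nabla^rg\,(\nabla^rg)^\top\big].$$
Let $U_r$ be the span of the eigenvectors of $M_r$ with eigenvalue greater than $\tau^2$. By (2), $\operatorname{tr}M_r\le4d^k$, so $\dim U_r\le4d^k/\tau^2$.

Put $W_0:=\mathbb R$. For $1\le j\le k$, let $W_j$ be the span of all tensors obtained by permuting the positions of a product
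$$u_1\otimes\cdots\otimes u_l,\qquad u_s\in U_{r_s},\quad r_1+\dots+r_l=j.$$
These spaces are invariant under permutations, and $W_r\otimes W_{r'}\subseteq W_{r+r'}$ whenever $r+r'\le k$. Define
$$V:=\sum_{j=0}^k\Theta_j(W_j)\subseteq\mathcal P_k.$$
The space $V$ contains the constants. It is spanned by the images of products of at most $k$ basis vectors of the $U_r$. The number of these products is at most
$$D:=\Big(1+\sum_{r=1}^k\dim U_r\Big)^k.\tag{4}$$

Define the *defect* of a random tensor $X$ of order $r\le k$ by
$$\operatorname{def}(X):=\sup\big\{\|\langle q,X\rangle\|_2:\ q\perp W_r,\ |q|\le1\big\}.$$
Since $U_r\subseteq W_r$, and by Cauchy–Schwarz,
$$\operatorname{def}(\nabla^rg)\le\tau,\qquad\operatorname{dist}(\mathbb EX,W_r)\le\operatorname{def}(X).\tag{5}$$

A tensor of small defect need not be close to $W_r$ at any point, as it may have a small component in each of many directions. The next lemma shows that small defect is nevertheless enough to control *expectations* of products.

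**Lemma 3.1.** *Let $X_0,\dots,X_l$ be random tensors whose orders sum to $j\le k$, and let $\phi$ be a real random variable, all with finite moments. Then*
$$\operatorname{dist}\big(\mathbb E[\phi\,X_0\otimes\cdots\otimes X_l],\,W_j\big)\le\sum_{s=0}^l\operatorname{def}(X_s)\,\Big\|\phi\prod_{t\ne s}|X_t|\Big\|_2.$$

*Proof.* Write $X_s=X_s'+X_s''$, where $X_s'$ is the orthogonal projection of $X_s$ onto the space $W_r$ of the same order. For a real random variable $Z$,
$$|\mathbb E[ZX_s'']|=\sup_{q\perp W_r,\,|q|\le1}\mathbb E[Z\langle q,X_s\rangle]\le\operatorname{def}(X_s)\|Z\|_2.$$
Apply this to each entry of a random tensor $Z$ and sum the squares. This gives $|\mathbb E[X_s''\otimes Z]|\le\operatorname{def}(X_s)\|Z\|_2$.

The product $X_0'\otimes\cdots\otimes X_l'$ always lies in $W_j$, and
$$X_0\otimes\cdots\otimes X_l-X_0'\otimes\cdots\otimes X_l'=\sum_{s=0}^lX_0'\otimes\cdots\otimes X_{s-1}'\otimes X_s''\otimes X_{s+1}\otimes\cdots\otimes X_l.$$
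Multiply by $\phi$, take expectations, and apply the preceding bound to each summand, using $|X_t'|\le|X_t|$. ∎

### 3.2 Second-order optimality

Let $\psi:\mathbb R^m\to[-1,1]$ be smooth with bounded derivatives of each order. We denote its partial derivatives by subscripts. On $\mathcal P_k^m$, consider the objective
$$J(p):=\langle g,\psi(p)\rangle-\lambda\sum_{a=1}^m\langle p_a,(N+1)p_a\rangle.\tag{6}$$
The first term lies in $[-2,2]$. So $J$ has a maximizer $p$, and comparison with $J(0)$ gives
$$\|p\|_2\le2/\sqrt\lambda.\tag{7}$$
This maximizer appears only in the analysis. The following inequality is the key to locating it.

**Lemma 3.2.** *Let $p$ maximize $J$, let $q$ be a tensor of order $j\in\{1,\dots,k\}$, and put $h_a:=A_qp_a$. Then*
$$2\lambda j\,\|h\|_2^2\le\sum_{a=1}^m\big\langle q,\ \mathbb E[h_aQ_a]\big\rangle,\quad\text{where}\quad Q_a:=\nabla^j\big(g\,\psi_a(p)\big)-g\sum_{b=1}^m\psi_{ab}(p)\nabla^jp_b.$$

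*Proof.* By (1), both $h$ and $A_q^*h$ lie in $\mathcal P_k^m$. The first derivative of $J$ at $p$ in the direction $A_q^*h$ vanishes:
$$\sum_a\langle g\psi_a(p),A_q^*h_a\rangle=2\lambda\sum_a\langle(N+1)p_a,A_q^*h_a\rangle.$$
We integrate by parts on both sides, which is valid because all functions involved and their derivatives grow at most polynomially. By (1), this gives
$$\sum_a\big\langle A_q(g\psi_a(p)),h_a\big\rangle=2\lambda\sum_a\langle(N+1+j)h_a,h_a\rangle.$$
The second derivative of $J$ at $p$ in the direction $h$ is nonpositive:
$$\sum_{a,b}\mathbb E[g\,\psi_{ab}(p)h_ah_b]\le2\lambda\sum_a\langle(N+1)h_a,h_a\rangle.$$
Subtracting the last display from the previous one proves the lemma. ∎

The derivatives of $p$ of order $j$ cancel in $Q_a$. Lemma 3.2 therefore bounds them in terms of derivatives of $g$ and *lower* derivatives of $p$, which allows an induction on $j$.

**Proposition 3.3.** *Suppose that all partial derivatives of $\psi$ of order at most $k+1$ are bounded in absolute value by $\sqrt{(k+1)!}$. Put $\Lambda:=(2dm)^{ck}/\lambda$, where $c$ is a sufficiently large absolute constant. Then every maximizer $p$ of $J$ satisfies $\operatorname{dist}(p_a,V)\le k\Lambda^{4k}\tau$ for all $a$.*

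*Proof.* Put $\delta_0:=\tau$ and $\delta_j:=\max_a\operatorname{def}(\nabla^jp_a)$ for $1\le j\le k$. Fix $j\ge1$ and $q\perp W_j$ with $|q|\le1$, and let $h$ be as in Lemma 3.2.

By the product and chain rules, $\nabla^j(g\psi_a(p))$ is a sum of at most $((k+1)m)^k$ terms. Up to a permutation of positions, each has the form
$$Y=\psi_{ab_1\dots b_l}(p)\,X_0\otimes\cdots\otimes X_l,\qquad X_0=\nabla^{r_0}g,\quad X_s=\nabla^{r_s}p_{b_s}\ \ (s\ge1),$$
where $r_0\ge0$, $r_1,\dots,r_l\ge1$ and $r_0+\dots+r_l=j$. The terms with $r_0=0$ and $l=1$ are exactly those subtracted in $Q_a$. In every remaining term, $r_s<j$ for all $s\ge1$.

For such a term, $q\perp W_j$ and Lemma 3.1 give
$$|\langle q,\mathbb E[h_aY]\rangle|\le\sqrt{(k+1)!}\ \sum_{s=0}^l\operatorname{def}(X_s)\Big\|h_a\prod_{t\ne s}|X_t|\Big\|_2.$$
We bound each norm on the right by Lemma 2.3, together with (2) and (7). The factor $h_a$ contributes at most $\Lambda\|h\|_2$, and each $X_t$ contributes at most $\Lambda$. (For $s=0$, use the constant $1$ in place of $X_0$.) This gives two cases.

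- For $s=0$, the defect is at most $\tau$ by (5), and $l\le j$. The summand is at most $\delta_0\Lambda^{j+2}\|h\|_2$.
- For $s\ge1$, at most $j-r_s$ other factors are derivatives of $p$. The summand is at most $\delta_{r_s}\Lambda^{j-r_s+2}\|h\|_2$.

The number of choices of $a$, $Y$ and $s$, multiplied by $\sqrt{(k+1)!}$, is at most $\lambda\Lambda$. So Lemma 3.2 yields
$$\|h\|_2\le\Lambda^3\max_{0\le r<j}\Lambda^{j-r}\delta_r.$$
Taking the supremum over $q$, the same bound holds for $\delta_j$. By induction, $\delta_j\le\Lambda^{4j}\tau$. Finally, (3) and (5) give
$$\operatorname{dist}(p_a,V)\le\sum_{j=1}^k\operatorname{dist}(\mathbb E[\nabla^jp_a],W_j)\le k\Lambda^{4k}\tau.\qquad∎$$

### 3.3 Proof of Proposition 1.2

Let $\xi$ be a standard Gaussian vector in $\mathbb R^m$, and take
$$\psi(u):=\mathbb E_\xi\,F\big(\mathrm{sign}(u_1+\xi_1),\dots,\mathrm{sign}(u_m+\xi_m)\big).$$
Differentiating the Gaussian density shows that $\partial^\beta\psi(u)/\sqrt{\beta!}$ is the $\beta$-th Hermite coefficient of a $\{\pm1\}$-valued function of $\xi$. Hence $\psi$ satisfies the assumption of Proposition 3.3, and $|\nabla\psi|\le1$. Choose
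$$\mu:=\Big(\frac{4C_0mk}{\varepsilon^2}\Big)^k,\qquad\lambda:=\frac{\varepsilon}{(k+1)m\mu^2},\qquad\tau:=\frac{\varepsilon}{km\Lambda^{4k}}.$$
Then $\Lambda=(dm/\varepsilon)^{O(k)}$, and (4) gives $D\le(dm/\varepsilon)^{O(k^3)}$. The spaces $U_r$ can be computed from the coefficients of $g$ in time $n^{O(d)}$. Each spanning polynomial of $V$ then takes time $n^{O(k)}$.

Now fix $p^*$. We may assume $\|p_a^*\|_2=1$ for all $a$, replacing any zero polynomial by $1$. By Lemma 2.2b and $\mathbb E|\xi_a|^{1/k}\le1$,
$$\mathbb P\big[\mathrm{sign}(\mu p_a^*(x)+\xi_a)\ne\mathrm{sign}\,p_a^*(x)\big]\le\mathbb P\big[|p_a^*(x)|\le|\xi_a|/\mu\big]\le C_0k\mu^{-1/k}=\frac{\varepsilon^2}{4m}.$$
A union bound and Jensen's inequality give $\|\psi(\mu p^*)-F_{p^*}\|_2\le\varepsilon$. The penalty in (6) at $\mu p^*$ is at most $\varepsilon$. Thus a maximizer $p$ of $J$ satisfies
$$\langle g,\psi(p)\rangle\ge J(p)\ge J(\mu p^*)\ge\langle g,F_{p^*}\rangle-3\varepsilon.$$
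By Proposition 3.3, there is a $w\in V^m$ with $\|p-w\|_2\le\varepsilon$. Since $\psi$ is $1$-Lipschitz,
$$\mathbb E_\xi\langle g,F_{w+\xi}\rangle=\langle g,\psi(w)\rangle\ge\langle g,F_{p^*}\rangle-5\varepsilon.\tag{8}$$
Some value of $\xi$ achieves at least this expectation. The tuple $v=w+\xi$ lies in $V^m$, because $V$ contains the constants. ∎

### 3.4 The algorithm

*Proof of Theorem 1.1.* Let $\mathcal C=\{F_p:p\in\mathcal P_k^m\}$ and $\rho:=1-(\varepsilon/mk)^2$. By Lemmas 2.1 and 2.2a and a union bound,
$$\|f-T_\rho f\|_1\le\varepsilon\qquad\text{for all }f\in\mathcal C.\tag{9}$$
Put $d:=\max\{k,\lceil\log(1/\varepsilon)/(1-\rho)\rceil\}$, so that $\rho^{d+1}\le\varepsilon$. The algorithm has three steps.

1. Draw $\lceil200\binom{n+d}d/\varepsilon^2\rceil$ examples. Let $c_\alpha$ be the empirical mean of $yH_\alpha(x)$, and put $g:=\sum_{|\alpha|\le d}\rho^{|\alpha|}c_\alpha H_\alpha$.
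2. Compute the space $V$ of Proposition 1.2. (If $\|g\|_2>2$, stop and output any concept.)
3. Draw $S=O(mD\log(2m)/\varepsilon^2)$ new examples. Output a function $F_v$, with $v\in V^m$, that makes the fewest mistakes on them.

*Correctness.* Let $g_0(x):=\mathbb E[y\mid x]\in[-1,1]$. Each $yH_\alpha(x)$ has variance at most $1$, so $\mathbb E\|g-\Pi_dT_\rho g_0\|_2^2\le\varepsilon^2/200$. By Markov's inequality and Lemma 2.1, with probability at least $0.995$ we have $\|g-T_\rho g_0\|_2\le2\varepsilon$. In that case $\|g\|_2\le2$. Since $T_\rho$ is self-adjoint, (9) gives, for all $f\in\mathcal C$,
$$\big|\mathbb E[yf(x)]-\langle g,f\rangle\big|\le|\langle g_0,f-T_\rho f\rangle|+2\varepsilon\le3\varepsilon.$$
By Proposition 1.2, restricting to $V^m$ therefore lowers the best correlation with $y$ by at most $11\varepsilon$. It raises the best error by at most half of that.

The class $\{F_v:v\in V^m\}$ has VC dimension $O(mD\log(2m))$. So with probability at least $0.995$, all empirical errors in Step 3 are accurate to within $\varepsilon$. The output then has error at most $\mathrm{opt}+8\varepsilon$. It remains to replace $\varepsilon$ by $\varepsilon/8$.

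*Running time.* By Sauer's lemma, $V$ induces at most $(S+1)^D$ sign patterns on the sample. We list them by adding one point at a time. Each candidate pattern is tested by a linear program with constraints $v(x)\ge0$ or $v(x)\le-1$. Trying all $m$-tuples of patterns takes time $S^{O(mD)}$. The total is
$$n^{O(d)}+SD\,n^{O(k)}+S^{O(mD)}\le n^{O(d)}+S^{O(mD)}.$$
Since $d=O(m^2k^2\log(1/\varepsilon)/\varepsilon^2)$, we have $D=(mk/\varepsilon)^{O(k^3)}$, and the theorem follows. ∎

## 4 Proof of Theorem 1.3

In this section, $x$ is uniform on $\{\pm1\}^n$, $m=1$, and $F$ is the identity. Level $\ell$ is spanned by the multilinear monomials of degree $\ell$, and $\partial_if:=(f|_{x_i=1}-f|_{x_i=-1})/2$. With these conventions, Lemmas 2.1 and 2.3 and equations (1)–(3) remain valid. In addition, each $\partial_i$ is a contraction on $L_2$, and $\partial_i^2=0$.

Two tools used above are no longer available: the chain rule and the anticoncentration bound of Lemma 2.2b. We replace them in turn.

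### 4.1 Dimension reduction on the hypercube

Fix $d\ge k$ and $g\in\mathcal P_d$ with $\|g\|_2\le2$. Let $L:=\{i:\|\partial_ig\|_2>\tau\}$, so that $|L|\le4d/\tau^2$. We make two changes to the construction of Section 3.1.

- Before forming the spaces $W_j$, we add the vectors $e_i$, $i\in L$, to $U_1$.
- Afterwards, we add to $W_j$ every basis tensor $e_{i_1}\otimes\cdots\otimes e_{i_j}$ with a repeated index.

The spaces $W_j$ are still closed under permutations and tensor products, so (5) and Lemma 3.1 still hold. Since $\Theta_j$ annihilates basis tensors with a repeated index, $V$ is still spanned by at most $D$ polynomials, with $D$ as in (4).

Take $\psi:=\tanh$, and let $p$ maximize (6). The bound (7) and Lemma 3.2 hold with the same proofs.

**Lemma 4.1.** *For every $i$, we have $\lambda\|\partial_ip\|_2\le\|\partial_ig\|_2$.*

*Proof.* Write $p=u+x_iv$, where $u$ and $v=\partial_ip$ do not depend on $x_i$. The average of the penalties of $u+v$ and $u-v$ is smaller than the penalty of $p$ by exactly $\lambda\|v\|_2^2$. The average of $\psi(u+v)$ and $\psi(u-v)$ equals $\psi(p)-x_i\partial_i(\psi(p))$. Since $\psi$ is $1$-Lipschitz,
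$$0\le J(p)-\frac{J(u+v)+J(u-v)}2=\big\langle\partial_ig,\partial_i(\psi(p))\big\rangle-\lambda\|v\|_2^2\le\|\partial_ig\|_2\|v\|_2-\lambda\|v\|_2^2.\qquad∎$$

The discrete chain rule has a term for each *cover* of the positions, where the usual one has a term for each partition. For $I=(i_1,\dots,i_j)\in[n]^j$ and $B\subseteq[j]$, let $I_B$ denote the corresponding subtuple. We write $X(I)$ for an entry of a tensor $X$.

**Lemma 4.2** (see Appendix A.2). *Let $1\le j\le k$. On tuples $I$ with distinct entries, the tensor $\nabla^j(g\psi'(p))-g\psi''(p)\nabla^jp$ agrees with a sum of $O_k(1)$ tensors of the form*
$$Y(I)=\omega(x,I_R)\prod_{s=0}^lX_s(I_{B_s}),\qquad X_0=\nabla^{|B_0|}g,\quad X_s=\nabla^{|B_s|}p\ \ (s\ge1).$$
*Here $l\le2^{k+1}$, the sets $B_0,\dots,B_l$ cover $[j]$, and $R$ is the set of positions covered at least twice. The function $\omega$ is real with $|\omega|\le O_k(1)$, and $|B_s\setminus R|<j$ for all $s\ge1$.*

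Below, $K$ denotes a quantity of size $(2d/\lambda)^{O_k(1)}$ that may change from line to line.

**Proposition 4.3.** *We have $\operatorname{dist}(p,V)\le K\tau$.*

*Proof.* Put $\delta_0:=\tau$ and $\delta_j:=\operatorname{def}(\nabla^jp)$ for $j\ge1$. Fix $j\ge1$ and let $\delta:=\max_{r<j}\delta_r$. We claim that for every $Y$ as in Lemma 4.2 and every $h\in\mathcal P_k$,
$$\operatorname{dist}(\mathbb E[hY],W_j)\le K\delta\|h\|_2.\tag{10}$$
Any $q\perp W_j$ vanishes on tuples with a repeated entry. So (10), together with Lemmas 3.2 and 4.2, gives $\delta_j\le K\delta$. The proposition then follows by induction, using (3) and (5).

To prove (10), write $Y=Y'+Y''$, where $Y'$ keeps the entries with $I_R\in L^R$.

*The tensor $Y''$ is small.* Each of its nonzero entries has $i_u\notin L$ for some $u\in R$. Fix such a position $u$. It lies in two sets $B_s$ and $B_{s'}$ with $s\ne s'$, and we may take $s\ge1$. Since the sets $B_t$ cover $[j]$,
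$$\sum_{I:\,i_u\notin L}Y(I)^2\le K\sum_{i\notin L}|X_s(i,\cdot)|^2\,|X_{s'}(i,\cdot)|^2\prod_{t\ne s,s'}|X_t|^2.$$
For $i\notin L$, equation (2) and Lemma 4.1 give $\|X_s(i,\cdot)\|_2\le k^{k/2}\tau/\lambda$. Take expectations, apply Lemma 2.3 to each summand, and use $\sum_i\|X_{s'}(i,\cdot)\|_2^2=\|X_{s'}\|_2^2$. After summing over $u$, we get $\|Y''\|_2\le K\tau$. Hence $|\mathbb E[hY'']|\le K\tau\|h\|_2$.

*The expectation of $hY'$ is close to $W_j$.* For $z\in L^R$, let $X_s^z$ be the slice of $X_s$ in which the positions in $B_s\cap R$ are fixed according to $z$. It has order $r_s:=|B_s\setminus R|$. It arises from $\nabla^{r_s}g$ (if $s=0$) or $\nabla^{r_s}p$ (if $s\ge1$) by applying operators $\partial_i$. These are contractions, and $r_s<j$ for $s\ge1$. Therefore $\operatorname{def}(X_s^z)\le\delta$ for all $s$.

Let $e_z$ be the basis tensor indexed by $z$. Up to a permutation of positions,
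$$\mathbb E[hY']=\sum_{z\in L^R}e_z\otimes\mathbb E\big[h\,\omega(x,z)\,X_0^z\otimes\cdots\otimes X_l^z\big].$$
The $e_z$ are orthonormal, and $e_z\otimes W_{j-|R|}\subseteq W_j$. So Lemma 3.1 gives
$$\operatorname{dist}(\mathbb E[hY'],W_j)^2\le K\delta^2\sum_{s=0}^l\mathbb E\Big[h^2\sum_z\prod_{t\ne s}|X_t^z|^2\Big].$$
For each $s$, every position in $R$ belongs to some $B_t$ with $t\ne s$. It follows that $\sum_z\prod_{t\ne s}|X_t^z|^2\le\prod_{t\ne s}|X_t|^2$. By Lemma 2.3, the right-hand side above is at most $K\delta^2\|h\|_2^2$. This proves (10). ∎

### 4.2 Smoothing a threshold function

In place of anticoncentration, we use that a PTF is robustly determined by its low-degree Fourier coefficients.

**Theorem 4.4** ([DK19]; [DDFS14] for $k=1$). *For all $k\ge1$ and $\eta\in(0,1/4]$, there is a $\kappa=\kappa(k,\eta)\in(0,1]$, independent of $n$, with the following property. If $f$ is a degree-$k$ PTF and $u:\{\pm1\}^n\to[-1,1]$ satisfies $\|\Pi_k(f-u)\|_2\le\kappa$, then $\|f-u\|_1\le\eta$. One can take $\kappa(1,\eta)=\eta^{O(\log^2(1/\eta))}$.*

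*Proof of Theorem 1.3.* Put $\kappa:=\kappa(k,\varepsilon^2/2)$, and let $f$ be a degree-$k$ PTF. Let $p^\circ\in\mathcal P_k$ minimize
$$u\mapsto\mathbb E\log(1+e^{-2fu})+\tfrac{\kappa^2}4\|u\|_2^2.$$
Comparison with $u=0$ gives $\|p^\circ\|_2\le2/\kappa$. Stationarity gives $\Pi_k(f-\tanh p^\circ)=\kappa^2p^\circ/2$, which has norm at most $\kappa$. By Theorem 4.4,
$$\|f-\tanh p^\circ\|_2^2\le2\|f-\tanh p^\circ\|_1\le\varepsilon^2.$$

Choose $\lambda:=\varepsilon\kappa^2/(4k+4)$, so that $J(p^\circ)\ge\langle g,f\rangle-3\varepsilon$. Choose $\tau:=\varepsilon/K$, with $K$ from Proposition 4.3. We have $\tanh(u)=\mathbb E\,\mathrm{sign}(u+\xi)$ when $\xi$ has distribution function $(1+\tanh)/2$. The argument leading to (8) therefore gives a $v\in V$ with
$$\langle g,\mathrm{sign}\,v\rangle\ge\langle g,f\rangle-5\varepsilon.$$
This is the conclusion of Proposition 1.2, now with $D=(d/\varepsilon\kappa)^{O_k(1)}$.

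We run the algorithm of Section 3.4 with monomials in place of Hermite polynomials. Its analysis is unchanged once $\rho$ satisfies (9). If each bit is flipped independently with probability $t=(1-\rho)/2\le1/4$, then a degree-$k$ PTF changes its value with probability at most:

- $\sqrt t\,\log(1/t)^{O_k(1)}$, by [Kan14];
- $O(\sqrt t)$ for $k=1$, by [Per04];
- $O(k\sqrt t)$, by the bound $8k\sqrt n$ on average sensitivity in [Ope26] and the reduction in [O'D14, Section 5.5].

By Lemma 2.1, these give the three values of $d$ stated in and after Theorem 1.3. The running time is $n^{O(d)}+(D/\varepsilon)^{O(D)}$, and $D$ depends only on $k$ and $\varepsilon$. For $k=1$, we have $D=(1/\varepsilon)^{O(\log^2(1/\varepsilon))}$. ∎

## 5 Comparison with previous work

Our proof has three components: a spectral dimension reduction, an argument from optimality conditions, and a polynomial surrogate for the labels. We discuss the closest predecessors of each.

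### 5.1 Comparison to [DKKTZ21] and [TV26]

The plan of fitting a polynomial, extracting a subspace and searching in it comes from [DKKTZ21], whose influence matrix is our $M_1$. For Gaussian marginals and $k=1$, our space $V$ consists of the affine functions on $U_1$, and we claim no improvement over [TV26].

For $k\ge2$, the higher matrices carry information that $M_1$ misses. If $g=(|x|^2-n)/\sqrt{2n}$ and $n$ is large, then $M_1=(2/n)\,\mathrm{Id}$ and $U_1=\{0\}$. However, $U_2$ is spanned by the identity matrix, so $V$ contains $|x|^2$.

The regularity lemma of [DS14] also approximates a polynomial by a function of boundedly many other polynomials. That decomposition is computed from the polynomial itself. Our features must be found without knowing the optimal polynomial, and they depend only on $g$.

### 5.2 Comparison to [MPGME23] and [TPMT25]

For models that depend on a Gaussian input through linear forms, a norm penalty together with Stein's lemma pushes the weights into the subspace relevant to the labels. This was shown for stochastic gradient descent in [MPGME23], and for second-order stationary points in [TPMT25]. The case $j=k=1$ of Lemma 3.2 is an argument of this type.

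To pass to polynomials, we pair the directions $A_qp$ and $A_q^*A_qp$ for tensors $q$ of every order. The number operator in the penalty creates the gain $2\lambda j\|A_qp\|_2^2$. Lemma 3.1 then keeps the resulting induction free of any dependence on $n$.

### 5.3 Comparison to [FKV20] and [PSW26]

These works approximate a concept $f$ by $\Pi_dT_\rho f$, bounding the smoothing error in $L_1$ and the truncation error in $L_2$. Step 1 of our algorithm applies the same operator to the labels, and uses these two estimates in dual form. This is why the exponent of $n$ scales as $\varepsilon^{-2}$ rather than $\varepsilon^{-4}$, up to logarithmic factors. The much finer accuracy $\tau$ enters only after $g$ has been fixed, so it affects only the additive term.

## A Technical proofs

### A.1 Products of polynomials

*Proof of Lemma 2.3.* For both distributions, hypercontractivity states that $\|f\|_t\le(t-1)^{\ell/2}\|f\|_2$ for $f\in\mathcal P_\ell$ and $t\ge2$ [O'D14]. If a tensor $X$ has entries in $\mathcal P_\ell$, the triangle inequality in $L_{t/2}$ gives
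$$\big\||X|\big\|_t^2\le\sum_I\|X(I)\|_t^2\le(t-1)^\ell\|X\|_2^2.$$
Apply Hölder's inequality with exponent $2+2/d$ for $X_0$ and exponent $2l(d+1)$ for each of the other $l$ factors. The reciprocals of these exponents sum to $1/2$. The lemma follows from $(1+2/d)^{d/2}\le e$ and $2l(d+1)\le4ld$. ∎

### A.2 The chain rule on the hypercube

*Proof of Lemma 4.2.* For a tuple $I\in[n]^j$, a set $B\subseteq[j]$ and a function $f$, put
$$\Delta_Bf:=(-2)^{|B|}\Big(\prod_{u\in B}x_{i_u}\Big)\,\nabla^{|B|}f(I_B).$$
Assume that $I$ has distinct entries. For $T\subseteq[j]$, let $\sigma_T$ be the operator that flips the bits $x_{i_u}$ with $u\in T$. Flipping $x_i$ changes $f$ by $-2x_i\partial_if$. Therefore
$$\sigma_Tf=\sum_{B\subseteq T}\Delta_Bf,\qquad\Delta_{[j]}f=\sum_{T\subseteq[j]}(-1)^{j-|T|}\sigma_Tf.$$
For real $t$, the first identity gives
$$\sigma_T\big(ge^{\mathrm itp}\big)=e^{\mathrm itp}\sum_{B_0\subseteq T}\Delta_{B_0}g\prod_{\emptyset\ne B\subseteq T}\Big(1+\big(e^{\mathrm it\Delta_Bp}-1\big)\Big).$$
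Expand the product and apply the second identity. Only the terms that involve every position survive, so
$$\Delta_{[j]}\big(ge^{\mathrm itp}\big)=e^{\mathrm itp}\sum_{B_0,\,\mathcal B}\Delta_{B_0}g\prod_{B\in\mathcal B}\big(e^{\mathrm it\Delta_Bp}-1\big).$$
Here $\mathcal B$ ranges over the families of nonempty subsets of $[j]$ that, together with $B_0$, cover $[j]$.

Write $e^{\mathrm iz}-1=\mathrm iz+z^2\theta(z)$, where $|\theta(z)|\le1/2$ for real $z$, and expand again. List a set $B$ once if its linear term is chosen, and twice if its quadratic term is chosen. This produces a list $B_1,\dots,B_l$ with $l\le2^{j+1}$. Let $R$ be the set of positions covered at least twice by $B_0,\dots,B_l$. Every factor $\theta(t\Delta_Bp)$ has $B\subseteq R$.

To obtain the entry $\nabla^j(ge^{\mathrm itp})(I)$, divide by $(-2)^jx_{i_1}\cdots x_{i_j}$. This cancels the signs $x_{i_u}$ for all $u\notin R$. Each term thus equals $\prod_sX_s(I_{B_s})$ times a coefficient that depends only on $(t,x,I_R)$ and has modulus $O_k(|t|^l)$. The same formula defines this coefficient for every $I_R\in[n]^R$.

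Since $\psi'=\operatorname{sech}^2$ is a Schwartz function, we have $\psi'(u)=\int e^{\mathrm itu}w(t)\,dt$ for a Schwartz function $w$. Integrating against $w$ and taking real parts turns each coefficient into a real function $\omega(x,I_R)$ of size $O_k(1)$.

Exactly one term has $B_0=\emptyset$ and $l=1$. Before integration it is $\mathrm it\,e^{\mathrm itp}g\,\nabla^jp(I)$, so it becomes $g\psi''(p)\nabla^jp(I)$. Finally, $B_s\setminus R=[j]$ for some $s\ge1$ forces $B_0=\emptyset$ and $l=1$. Hence all other terms have $|B_s\setminus R|<j$ for every $s\ge1$. ∎
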